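# Majorization-Minimization for Vector Optimization Problems: The Sharp Cost of Variable Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization-minimization scheme of Chen, Liu, Tang and Yang for vector optimization may use a new base of the dual cone at every iteration. Its linear rate is known to be independent of the bases when the smoothness constant $\ell$ of the surrogate error is smaller than the strong convexity modulus $\mu$ of the surrogates. We show that this independence does not extend to any ratio $\ell/\mu>1$. For $\ell\ge\mu$ and a $\nu$-strongly convex objective, we prove that the scheme asymptotically needs
$$O\left(\frac{\mu+\min\{\Lambda,\vartheta\}(\ell-\mu+\nu)}{\nu}\right)$$
iterations per digit. Here $\Lambda$ measures the variation of the bases and $\vartheta$ is the optimal self-concordant barrier parameter of the ordering cone. When $\nu$ is at most a small absolute multiple of $\ell-\mu$, quadratic examples attain this bound, up to an absolute factor, for polyhedral, Lorentz and semidefinite cones and their products. Their surrogates majorize globally if $\ell\ge2\mu$. For arbitrary cones and smooth objectives, with suitable fixed curvature constants, the worst-case cost has the order of the largest Minkowski asymmetry of a flat base of the dual cone.

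## 1. Introduction

Consider the vector optimization problem
$$\min{}_K\ F(x),\qquad x\in\mathbb R^n, \tag{VOP}$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $K\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior. We write $y\preceq_Ky'$ for $y'-y\in K$ and $y\prec_Ky'$ for $y'-y\in\operatorname{int}K$. A *base* of the dual cone $K^*$ is a compact convex subset of $K^*\setminus\{0\}$ that generates $K^*$.

The steepest descent methods of Fliege and Svaiter (2000) and Graña Drummond and Svaiter (2005) work with one fixed base. For $K=\mathbb R^m_+$, linear rates were proved by Fliege et al. (2019), Zeng et al. (2019) and Tanabe et al. (2023). Chen et al. (2024b) improved these rates by scaling the objectives, and Sampaio (2025) obtained lower bounds by lifting hard scalar instances.

Chen et al. (2024a) unified several first-order methods in the majorization-minimization scheme
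$$x^{k+1}=\operatorname*{arg\,min}_{x\in\mathbb R^n}\ \max_{c\in C_k}\langle c,G_k(x)\rangle. \tag{MM}$$
Here $G_k$ is a surrogate of $F-F(x^k)$, and the base $C_k$ may change with $k$. If the surrogates are $\mu$-strongly convex and their errors are $\ell$-smooth with $\ell<\mu$, Theorem 3.3 of that paper gives the contraction factor $\sqrt{\ell/\mu}$. Its Remark 3.4 concludes that the rate depends on the surrogates and not on the bases.

The hypothesis $\ell<\mu$ is restrictive. For a convex objective and a quadratic surrogate with Hessian $B$, the general estimates are $\ell=\lambda_{\max}(B)$ and $\mu=\lambda_{\min}(B)$. In scalar optimization the hypothesis is also unnecessary. Mairal (2015, Proposition 2.7) showed that $O(1+\ell/\nu)$ iterations per digit suffice for a $\nu$-strongly convex objective, whatever $\mu$ is. This raises the following question:
$$\textit{What do variable bases cost when }\ell>\mu\,? \tag{Q}$$

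Our contributions are as follows.

(i) For strongly $K$-convex objectives, we prove that (MM) converges linearly for every ratio $\ell/\mu$ and every sequence of bases (Theorem 3.1). The bound involves the spread $\Lambda$ of the bases and the barrier parameter $\vartheta(K)$, although (MM) itself uses no barrier. Theorem 3.2 treats convex objectives with a bounded level set.

(ii) For $\ell>\mu$ and $\nu\le\varepsilon_0(\ell-\mu)$, with $\varepsilon_0$ an absolute constant, we construct slow runs on quadratic problems (Theorem 4.1). For polyhedral, Lorentz and semidefinite cones and their products, the worst-case number of iterations per digit in this range is
$$\Theta\left(\frac{\mu+\min\{\Lambda,\vartheta(K)\}(\ell-\mu)}{\nu}\right).$$
At a fixed ratio $\ell/\mu>1$, arbitrary bases therefore cost a factor of order $m$ for polyhedral cones and of order $q$ for $q\times q$ semidefinite matrices. They cost only a constant factor for Lorentz cones of any dimension.

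(iii) In the same range, and for objectives with a fixed smoothness bound $L\ge250\ell$, we determine the dependence on an arbitrary cone up to factors involving only $\ell,\mu,\nu,L$ (Corollary 5.2).

The lower bounds concern the worst admissible surrogates and bases. They limit what can be proved about the scheme (MM), and are not oracle bounds for all first-order methods.

Section 2 fixes the setting and introduces three parameters of a cone. Section 3 proves the upper bounds, and Section 4 constructs the slow runs. Section 5 combines the two, and Section 6 concludes.

## 2. Preliminaries

For $e\in\operatorname{int}K$, let $C_e:=\{c\in K^*:\langle c,e\rangle=1\}$. We call such a base *flat*. For any base $C$, put
$$\phi_C(y):=\min_{c\in C}\langle c,y\rangle .$$
This function is $K$-monotone, superadditive, positively homogeneous and positive on $\operatorname{int}K$. Also, $\phi_{C_e}(y)=\max\{t:te\preceq_Ky\}$.

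### 2.1. Surrogates and bases

A differentiable map $F$ is *strongly $K$-convex with $\nu e$* if $\langle c,F\rangle$ is $\nu$-strongly convex for all $c\in C_e$. The case $\nu=0$ is $K$-convexity. The map is *$K$-smooth with $Le$* if
$$F(x')\preceq_KF(x)+JF(x)(x'-x)+\tfrac L2\|x'-x\|^2e\qquad\text{for all }x,x'.$$
These constants are bounds and need not be the best ones. A point $x^*$ is *efficient* if $F(x)\preceq_KF(x^*)$ implies $F(x)=F(x^*)$.

**Definition 2.1.** Let $\ell,\mu>0$ and $\nu\ge0$. An *$(\ell,\mu,\nu)$-run* is an infinite sequence generated by (MM), with $x^{k+1}\ne x^k$, such that the following hold for some $e\in\operatorname{int}K$ and all $k$:

(i) $F$ is strongly $K$-convex with $\nu e$, and $G_k$ is strongly $K$-convex with $\mu e$;

(ii) the error $H_k:=G_k-F+F(x^k)$ is $K$-smooth with $\ell e$, and $H_k(x^k)=0$, $JH_k(x^k)=0$;

(iii) $0\preceq_KH_k(x^{k+1})$.

The surrogate $G_k$ is *majorizing* if $0\preceq_KH_k(x)$ for all $x$.

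**Remark 2.1.** These are the surrogates of Chen et al. (2024a, Definition 3.1). Their vector constants $\boldsymbol\ell,\boldsymbol\mu$ are covered by taking $e=\boldsymbol\mu$, $\mu=1$ and $\ell=\max_{c\in C_e}\langle c,\boldsymbol\ell\rangle$. If $\ell<\mu$, then $F$ is automatically strongly $K$-convex with $(\mu-\ell)e$. We therefore assume throughout, without loss of generality, that
$$\delta:=\ell-\mu+\nu\ge0 .$$

**Definition 2.2.** The bases have *spread at most* $\Lambda\in[1,\infty)$ if there is a base $C$ such that $\phi_C\le\phi_{C_k}\le\Lambda\phi_C$ on $K$ for all $k$. The value $\Lambda=\infty$ imposes no restriction.

A fixed base has spread $1$. Assumption 3.1(ii) of Chen et al. (2024a) implies finite spread, and it holds whenever only finitely many bases occur.

### 2.2. Three parameters of the ordering cone

Let $\vartheta(K)$ be the infimum of the parameters of logarithmically homogeneous self-concordant barriers for $K$. It is known that $\vartheta(K)\le m$ (Hildebrand, 2014; Fox, 2015).

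Let $\Phi$ be such a barrier with parameter $\vartheta$. We use the following standard facts (Nesterov and Nemirovskii, 1994, Chapter 2). The function $\Phi$ is convex, and for $y\in\operatorname{int}K$ and $t>0$,
$$\Phi(ty)=\Phi(y)-\vartheta\ln t,\qquad \langle-\nabla\Phi(y),y\rangle=\vartheta .$$
The norm $\|v\|_y:=\langle v,\nabla^2\Phi(y)v\rangle^{1/2}$ satisfies $\|v\|_y\le\langle-\nabla\Phi(y),v\rangle$ for $v\in K$. Finally, $y-v\in K$ whenever $\|v\|_y\le1$.

In particular, $\Phi$ is $K$-nonincreasing and $v\preceq_K\|v\|_y\,y$. Hence
$$\langle c,v\rangle\le\langle c,y\rangle\,\langle-\nabla\Phi(y),v\rangle\qquad(c\in K^*,\ v\in K,\ y\in\operatorname{int}K). \tag{1}$$

**Definition 2.3.** Let $\operatorname{rk}(K)$ be the largest $r$ for which there is a chain of exposed faces $\{0\}=K_0\subsetneq\dots\subsetneq K_r=K$. Let
$$\sigma(K):=\sup\Big\{\sum_{i=1}^N\langle c_i,y_i\rangle:\ N\ge1,\ y_i\in K,\ c_i\in K^*,\ \Big\langle c_i,\sum_{j=1}^Ny_j\Big\rangle\le1\text{ for all }i\Big\}.$$

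**Remark 2.2.** Restricted to families with $\sum_jy_j=e$, this supremum is the information storability of $C_e$. For $m\ge2$, it equals one plus the Minkowski measure of asymmetry of $C_e$ (Matsumoto and Kimura, 2018, Theorem 1). Thus $\sigma(K)-1$ is the supremum of the asymmetries of the flat bases. Our proofs use only Definition 2.3.

A *$t$-frame of size $p$* consists of $p$ pairs $(y_i,c_i)\in K\times K^*$ with
$$\langle c_i,y_i\rangle=1,\qquad \sum_{j\ne i}\langle c_i,y_j\rangle<t\qquad\text{for all }i.$$
A subfamily of a $t$-frame is again a $t$-frame. After a small perturbation and renormalization, we may assume that all $y_i\in\operatorname{int}K$.

**Lemma 2.1.** *The following statements hold.*

(i) $1\le\operatorname{rk}(K)\le\sigma(K)\le\vartheta(K)\le m$.

(ii) *For every $t\in(0,1]$, there is a $t$-frame of size at least $\max\{\operatorname{rk}(K),\,t\sigma(K)/8\}$.*

*Proof.* In the definition of $\sigma(K)$ we may assume, by perturbation, that $y:=\sum_jy_j\in\operatorname{int}K$. Then (1) gives $\sum_i\langle c_i,y_i\rangle\le\langle-\nabla\Phi(y),y\rangle=\vartheta$. Hence $\sigma(K)\le\vartheta(K)$.

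Take a longest chain of exposed faces. Choose $c_i\in K^*$ with $K_{i-1}=K\cap c_i^\perp$, and choose $y_i\in K_i$ with $\langle c_i,y_i\rangle=1$. Then $\langle c_i,y_j\rangle=0$ for $j<i$. For small $\lambda>0$, the pairs $(\lambda^iy_i,\lambda^{-i}c_i)$ form a $t$-frame. This gives $\sigma(K)\ge\operatorname{rk}(K)/(1+t)$ for every $t>0$, and (i) follows.

For the other size in (ii) we use random sampling. Take an admissible family with $\pi_i:=\langle c_i,y_i\rangle\in(0,1]$ and $\sum_i\pi_i\ge\sigma(K)/2$. Keep each index $i$ independently with probability $t\pi_i/2$, and put
$$X_i:=\sum_{j\ne i,\ j\text{ kept}}\langle c_i,y_j\rangle/\pi_j .$$
This variable has mean at most $t/2$ and is independent of whether $i$ is kept. By Markov's inequality, the expected number of kept indices with $X_i<t$ is at least $\sum_it\pi_i/4\ge t\sigma(K)/8$. The corresponding pairs $(y_i/\pi_i,c_i)$ form a $t$-frame. $\square$

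**Remark 2.3.** The three parameters coincide in the following cases.

- For a polyhedral cone they equal $m$, because it has a complete flag of exposed faces.
- For a Lorentz cone they equal $2$, by the barrier $-\ln(y_1^2-y_2^2-\dots-y_m^2)$.
- For the $q\times q$ positive semidefinite cone they equal $q$, by the barrier $-\ln\det$ and the faces given by leading blocks.

They also coincide for products of these cones, since chains can be concatenated and barriers added. These values of $\vartheta(K)$ are known; see also Güler and Tunçel (1998).

## 3. Majorization-minimization with arbitrary bases

### 3.1. Two basic estimates

Fix an $(\ell,\mu,\nu)$-run with spread at most $\Lambda$, and put
$$\omega:=\min\{\Lambda,\vartheta(K)\},\qquad \mathcal L_k:=\{x:F(x)\preceq_KF(x^k)\}.$$
By the minimax theorem there is $c_k^*\in C_k$ such that $x^{k+1}$ minimizes $\langle c_k^*,G_k\rangle$ and
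$$\langle c_k^*,G_k(x^{k+1})\rangle=\max_{c\in C_k}\langle c,G_k(x^{k+1})\rangle<0. \tag{2}$$
The inequality is strict because $G_k(x^k)=0$, the minimizer is unique and $x^{k+1}\ne x^k$. Thus
$$F(x^{k+1})-F(x^k)\preceq_KG_k(x^{k+1})\prec_K0,$$
and the sets $\mathcal L_k$ are nested. Write $\bar c_k:=c_k^*/\langle c_k^*,e\rangle\in C_e$.

In this subsection, fix $N$ and a point $z$ with $F(z)\prec_KF(x^N)$. Put
$$y^k:=F(x^k)-F(z),\quad D_k:=\|x^k-z\|,\quad \Delta_k:=\langle\bar c_k,y^k\rangle,\quad \tau_k:=-\frac{\langle\bar c_k,G_k(x^{k+1})\rangle}{\Delta_k}.$$
For $k<N$ we have
$$0\prec_Ky^{k+1}\preceq_Ky^k+G_k(x^{k+1}), \tag{3}$$
so $0<\tau_k<1$.

The first estimate uses the line segment argument of Nesterov (2013) and Mairal (2015), while retaining the strong convexity of the surrogate.

**Lemma 3.1.** *For $k<N$ and $t\in(0,1]$,*
$$2\Big(1-\frac{\tau_k}t\Big)\Delta_k\le(\mu-\nu+\delta t)D_k^2-\mu D_{k+1}^2 .$$

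*Proof.* Let $z_t:=(1-t)x^k+tz$. We use, in turn, the strong convexity of $\langle\bar c_k,G_k\rangle$, the smoothness of $H_k$ and the strong convexity of $F$:
$$\begin{aligned}
-\tau_k\Delta_k+\frac\mu2\|z_t-x^{k+1}\|^2&\le\langle\bar c_k,G_k(z_t)\rangle\\
&\le\langle\bar c_k,F(z_t)-F(x^k)\rangle+\frac\ell2t^2D_k^2\\
&\le-t\Delta_k-\frac\nu2t(1-t)D_k^2+\frac\ell2t^2D_k^2 .
\end{aligned}$$
Moreover,
$$\|z_t-x^{k+1}\|^2=(1-t)\|x^k-x^{k+1}\|^2+tD_{k+1}^2-t(1-t)D_k^2 .$$
Substitute this identity, drop its first term and multiply by $2/t$. $\square$

Taking $t=\tau_k$ shows that, when $\nu>0$, the distance can fail to contract only if $\tau_k$ is large. The next lemma limits how often this happens.

**Lemma 3.2.** *If $y^0\preceq_KMy^N$, then $\sum_{k<N}\tau_k\le\omega\ln M$.*

*Proof.* Let $\Phi$ be a barrier with parameter $\vartheta$. By convexity, (1) and (3),
$$\Phi(y^{k+1})-\Phi(y^k)\ge\langle-\nabla\Phi(y^k),y^k-y^{k+1}\rangle\ge\frac{\langle\bar c_k,y^k-y^{k+1}\rangle}{\Delta_k}\ge\tau_k .$$
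Since $\Phi(y^N)\le\Phi(y^0/M)=\Phi(y^0)+\vartheta\ln M$, the sum is at most $\vartheta\ln M$. Now take the infimum over $\Phi$.

Suppose next that $\Lambda<\infty$, and let $C$ be as in Definition 2.2. By (2), (3) and superadditivity,
$$\tau_k\le\frac{\phi_{C_k}(-G_k(x^{k+1}))}{\phi_{C_k}(y^k)}\le\Lambda\,\frac{\phi_C(y^k)-\phi_C(y^{k+1})}{\phi_C(y^k)}\le\Lambda\ln\frac{\phi_C(y^k)}{\phi_C(y^{k+1})}.$$
Summing gives the bound $\Lambda\ln M$. $\square$

### 3.2. Convergence analysis

Whenever $\mathcal L_0$ is bounded, and in particular when $\nu>0$, define
$$\bar\Delta:=\max\{\langle c,F(x^0)-F(x)\rangle:\ c\in C_e,\ x\in\mathcal L_0\}.$$

#### 3.2.1. Linear convergence

**Theorem 3.1.** *Consider an $(\ell,\mu,\nu)$-run with $\nu>0$, $\ell-\mu+\nu\ge0$ and spread at most $\Lambda\in[1,\infty]$. Put $R:=\sqrt{8\bar\Delta/\nu}$. The run converges to an efficient solution $x^*$, and for all $N\ge0$,*
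$$\|x^N-x^*\|\le2R\exp\left(-\frac{\nu N}{2\big(\mu+\omega(\ell-\mu+\nu)\big)}\right).$$

*Proof.* For $x,x'\in\mathcal L_k$, strong convexity gives
$$\frac\nu8\|x-x'\|^2e\preceq_KF(x^k)-F\Big(\frac{x+x'}2\Big). \tag{4}$$
In particular, $\operatorname{diam}\mathcal L_0\le R$.

Let $x\in\mathcal L_N$ with $d:=\|x-x^N\|>0$, and take $z:=(x+x^N)/2$. Then $\frac\nu8d^2e\preceq_Ky^N$ by (4), and $y^0\preceq_K\bar\Delta e$. Lemma 3.2 yields
$$\sum_{k<N}\tau_k\le\omega X,\qquad X:=\ln(R^2/d^2).$$
Lemma 3.1 with $t=\tau_k$ gives
$$D_{k+1}^2\le\Big(1+\frac{\delta\tau_k-\nu}\mu\Big)D_k^2\le\exp\Big(\frac{\delta\tau_k-\nu}\mu\Big)D_k^2. \tag{5}$$
Since $D_0\le R$ and $D_N=d/2$, we obtain $-X-\ln4\le(\omega\delta X-\nu N)/\mu$. Hence
$$X\ge\frac{\nu N}{\mu+\omega\delta}-\ln4 .$$
Thus every $x\in\mathcal L_N$ satisfies the asserted bound in place of $x^*$. The nested compact sets $\mathcal L_N$ therefore meet in exactly one point $x^*$. Any $x$ with $F(x)\preceq_KF(x^*)$ lies in all of them, so $x^*$ is efficient. $\square$

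**Remark 3.1.** If $\ell<\mu$ and $\nu=\mu-\ell$, then $\delta=0$, and (5) gives the factor $\sqrt{\ell/\mu}$ of Chen et al. (2024a). For a fixed base, or for $m=1$, we have $\mu+\omega\delta=\ell+\nu$, which is the order of Mairal's scalar bound.

#### 3.2.2. Sublinear convergence

We use the merit function of Chen et al. (2024a, Theorem 3.2), but normalize it by $C_e$ so that it does not depend on the bases:
$$u_0(x):=\sup_{z\in\mathbb R^n}\phi_{C_e}(F(x)-F(z)).$$

**Theorem 3.2.** *Consider an $(\ell,\mu,0)$-run with $\ell\ge\mu$, spread at most $\Lambda$ and $d_0:=\operatorname{diam}\mathcal L_0<\infty$. For $N\ge1$, the number $u:=u_0(x^N)$ satisfies*
$$u\le\frac{d_0^2}N\Big(\mu+2\omega(\ell-\mu)\ln\frac{\bar\Delta}u\Big).$$

*Proof.* We have $u>0$ because $F(x^{N+1})\prec_KF(x^N)$. The supremum is attained at some $z\in\mathcal L_N$, and then $ue\preceq_Ky^k\preceq_K\bar\Delta e$ for $k\le N$. By (3), $(1-\tau_k)\Delta_k\ge u$ for $k<N$. Lemma 3.1 with $t=\min\{1,2\tau_k\}$ therefore gives
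$$u\le\mu(D_k^2-D_{k+1}^2)+2\delta\tau_kd_0^2 .$$
Sum over $k<N$ and apply Lemma 3.2 with $M=\bar\Delta/u$. $\square$

#### 3.2.3. Smooth objectives

For smooth objectives, $\vartheta(K)$ can be replaced by $\sigma(K)$, at the price of a worse dependence on the conditioning.

**Theorem 3.3.** *Consider an $(\ell,\mu,\nu)$-run with $\nu>0$ in which $F$ is $K$-smooth with $Le$. If $N>24\sigma(K)L(L+\ell)/\nu^2$, then $\operatorname{diam}\mathcal L_{k+N}\le\frac12\operatorname{diam}\mathcal L_k$ for all $k$.*

*Proof.* Put $d:=\operatorname{diam}\mathcal L_k$, and suppose that $\operatorname{diam}\mathcal L_{k+N}>d/2$. For $k\le i<k+N$, let $\psi_i:=\langle\bar c_i,F\rangle$ and $g_i:=\|\nabla\psi_i(x^i)\|$.

By strong convexity, $\mathcal L_i$ lies in the ball of radius $g_i/\nu$ about $x^i-\nabla\psi_i(x^i)/\nu$. Hence $d<4g_i/\nu$. Smoothness and convexity at $x^i$, together with $L\ge\nu$, now give
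$$\psi_i(x^k)-\psi_i(x^{k+N})\le g_id+\frac L2d^2\le\frac{12Lg_i^2}{\nu^2}.$$
On the other hand,
$$\psi_i(x^{i+1})-\psi_i(x^i)\le\min_x\langle\bar c_i,G_i(x)\rangle\le\min_v\Big\{\langle\nabla\psi_i(x^i),v\rangle+\frac{L+\ell}2\|v\|^2\Big\}=-\frac{g_i^2}{2(L+\ell)}.$$
The vectors $y_i:=F(x^i)-F(x^{i+1})$ and $c_i:=\nu^2\bar c_i/(12Lg_i^2)$ are thus admissible in Definition 2.3. They give $\sigma(K)\ge N\nu^2/(24L(L+\ell))$, a contradiction. $\square$

## 4. Lower bounds with variable bases

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $K$ be any ordering cone, $\Lambda\in[1,\infty]$, $0<\mu<\ell$ and $0<\nu\le\varepsilon_0(\ell-\mu)$. Put*
$$\underline\omega:=\min\Big\{\Lambda,\ \max\big\{\operatorname{rk}(K),\ \sigma(K)\sqrt{1-\mu/\ell}\,\big\}\Big\}.$$
*Then there is an $(\ell,\mu,\nu)$-run in dimension $n\le m+1$ such that:*

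(i) *$F$ and all $G_k$ are quadratic, $F$ is $K$-smooth with $250\ell e$, and $x^*=0$ is the only efficient solution;*

(ii) *the bases are flat and periodic, with spread at most $\Lambda$;*

(iii) *$R\le15\|x^0-x^*\|$, and for all $k\ge0$,*
$$\|x^k-x^*\|\ge\exp\left(-\frac{\nu k}{\varepsilon_0\big(\mu+\underline\omega(\ell-\mu)\big)}\right)\|x^0-x^*\|;$$

(iv) *if $\ell\ge2\mu$, all the surrogates are majorizing.*

As in the counterexamples of Powell (1984) and Dai (2002), we prescribe a cyclic orbit first and then fit functions to it. There are $p$ scalar objectives, and the bases favor them in turn. On the scale of the current step, the favored objective decreases by an amount of order $1$, and each of the others by an amount of order $1/p$.

### 4.1. The orbit and the objectives

Dividing $F$ and $G_k$ by $\ell$, we may assume that $\ell=1$. We distinguish two cases:
$$\text{Case I }(\mu>\tfrac12):\quad\epsilon:=1-\mu,\ \ \alpha:=\tfrac15;\qquad\qquad\text{Case II }(\mu\le\tfrac12):\quad\epsilon:=\tfrac12,\ \ \alpha:=\tfrac17.$$
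In both cases $(1-\mu)/2\le\epsilon\le1-\mu$. Let $\eta\in(0,1/100]$ be an absolute constant, to be fixed in Lemma 4.2, and put
$$a:=\tfrac{14}5\alpha,\qquad h:=\eta^2\epsilon,\qquad\gamma:=1-h .$$

Until the proof of Theorem 4.1, assume that $0<\nu\le h$. Assume also that we have a $\sqrt h$-frame $(y_j,c_j)$ of size $p\ge1/(\eta h)$, with all $y_j\in\operatorname{int}K$. Then $\gamma^p\le\exp(-1/\eta)\le\eta$.

Constants in $O(\cdot)$ are absolute and independent of $\eta$. For vectors, $v\approx v'$ means $\|v-v'\|=O(\sqrt h)$.

Let $\xi_*,\xi_1,\dots,\xi_p$ be an orthonormal basis of $\mathbb R^{p+1}$. The indices of $\xi_j,y_j,c_j$ are read modulo $p$. Define the $p$-periodic sequences
$$\zeta_k:=\xi_k-\gamma\xi_{k-1},\qquad v_k:=\alpha\xi_{k-1}+\Big(1-\frac{6\alpha}5\Big)\xi_k+\frac\alpha5\xi_{k+1},$$
$$w^k:=\frac1{1-\gamma^p}\sum_{i=0}^{p-1}\gamma^i\xi_{k+i},\qquad z^k:=\frac{\sqrt h}\nu\,\xi_*+w^k .$$
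Direct calculation gives
$$\langle\zeta_j,z^k\rangle=\begin{cases}1,&j\equiv k,\\0,&j\not\equiv k,\end{cases}\qquad w^k=\xi_k+\gamma w^{k+1},\qquad\|w^k\|^2=\frac{1+\gamma^p}{(1-\gamma^p)(1+\gamma)h}\le\frac1h. \tag{6}$$
All $z^k$ have the same norm. We have $\nu\|z^k\|\le2\sqrt h$ and
$$W:=\nu\|z^k\|^2\ge h/\nu\ge1 .$$

Define $\rho\in(0,1)$, the orbit and its normalized steps by
$$1-\rho^2=\frac{100}{pW},\qquad x^k:=\rho^kz^k,\qquad s_k:=z^k-\rho z^{k+1}.$$
Then
$$1-\rho\le1-\rho^2\le\frac{100\nu}{ph}\le\nu\le h. \tag{7}$$
By (6) and (7),
$$s_k=\xi_k+(1-\rho)\frac{\sqrt h}\nu\xi_*+(\gamma-\rho)w^{k+1}\approx\xi_k. \tag{8}$$

For $1\le i\le p$, put
$$\beta_i:=\langle v_0,z^i\rangle,\qquad b_i:=\beta_i^2/\beta_1,\qquad S_i:=a+b_1+\frac{50(i-1)}p,\qquad a_i:=S_i-b_i .$$
The scalar objectives, again indexed modulo $p$, are
$$f_j(x):=\frac\nu2\|x\|^2+\frac12\sum_{i=1}^pa_i\langle\zeta_{j+i},x\rangle^2+\frac{\langle v_j,x\rangle^2}{2\beta_1}.$$

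**Lemma 4.1.** *For all $j,k$ and $1\le i\le p$, the following statements hold.*

(i) $\nu I+a\sum_{l=1}^p\zeta_l\zeta_l^T\preceq\nabla^2f_j\preceq250I$.

(ii) $2f_j(z^{j+i})=W+S_i$, *and* $0<S_i\le52$.

(iii) $\rho\nabla f_k(z^{k+1})\approx a\zeta_{k+1}+v_k$, *and* $\|\nabla f_j(z^k)\|=O(1)$.

*Proof.* The coefficients of $v_0$ are positive and sum to one. Hence $0<\beta_i\le100/99$ and $\beta_1\ge\alpha/5\ge1/35$. It follows that $b_i\le36$. Since $b_1=\beta_1$, we also get $S_i\le52$.

By (6), $\beta_i=\gamma^{p-1-i}\beta_{p-1}$ for $2\le i\le p-1$. So $b_i$ is convex in $i$ on this range. Also $\beta_2\le2\eta\le\beta_1$, whence $b_2\le b_1$. Consequently,
$$b_i\le b_1+36\,\frac{i-2}{p-3}\le b_1+\frac{50(i-1)}p\qquad(2\le i\le p-1).$$
The outer inequality clearly also holds for $i=1$ and $i=p$. Thus $a\le a_i\le52$, with $a_1=a$.

Now (i) follows from $\sum_l\langle\zeta_l,x\rangle^2\le4\|x\|^2$ and $\|v_j\|\le1$. By (6) and $\langle v_j,z^{j+i}\rangle=\beta_i$, we have
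$$2f_j(z^{j+i})=W+a_i+b_i,\qquad\nabla f_j(z^{j+i})=\nu z^{j+i}+a_i\zeta_{j+i}+\frac{\beta_i}{\beta_1}v_j .$$
Together with (7), these identities give (ii) and (iii). $\square$

### 4.2. The surrogates

At iteration $k$, each error Hessian will have the form
$$B_k(r):=I-\frac{rr^T}{\langle r,s_k\rangle},\qquad\text{so that}\quad B_k(r)s_k=s_k-r .$$
We use one vector $\bar r_k$ for all objectives $j\not\equiv k$, and another vector $r_k$ for the objective $j\equiv k$.

In Case I, let $\bar r_k$ be the multiple of $\zeta_k-\zeta_{k+1}$ that satisfies $\langle\bar r_k,s_k\rangle=\|s_k\|^2$. By (8), $\bar r_k\approx\frac12(\zeta_k-\zeta_{k+1})$. In Case II, let $\bar r_k:=s_k$.

In both cases, define $r_k$ by the equation
$$\big(\rho\nabla f_k(z^{k+1})-s_k+r_k\big)+\sum_{j\not\equiv k}\langle c_k,y_j\rangle\big(\rho\nabla f_j(z^{k+1})-s_k+\bar r_k\big)=0. \tag{9}$$
The sum has norm $O(\sqrt h)$, by the frame property and Lemma 4.1(iii). Since $\xi_k-v_k\approx\alpha\zeta_k-\frac\alpha5\zeta_{k+1}$ and $a+\alpha/5=3\alpha$, it follows that
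$$r_k\approx\xi_k-v_k-a\zeta_{k+1}\approx\alpha\zeta_k-3\alpha\zeta_{k+1}\approx\alpha(-\xi_{k-1}+4\xi_k-3\xi_{k+1}). \tag{10}$$

**Lemma 4.2.** *If $\eta$ is a sufficiently small absolute constant, the following hold for $r\in\{r_k,\bar r_k\}$.*

(i) $-I\preceq B_k(r)\preceq I$. *In Case II,* $B_k(r)\succeq0$.

(ii) $\nabla^2f_j+B_k(r)\succeq\mu I$ *for all $j$.*

(iii) $\langle s_k,B_k(\bar r_k)s_k\rangle=0$ *and* $0\le\langle s_k,B_k(r_k)s_k\rangle\le2$.

*Proof.* Consider the norm given by $|x|^2:=\epsilon\|x\|^2+a\sum_l\langle\zeta_l,x\rangle^2$, and its dual norm $|\cdot|_*$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_lt_l\zeta_l+v\Big|_*^2\le\frac1a\sum_lt_l^2+\frac{\|v\|^2}\epsilon. \tag{11}$$
In particular, $v\approx v'$ implies $|v-v'|_*=O(\sqrt{h/\epsilon})=O(\eta)$.

We claim that the entries of the following table hold up to an additive $O(\eta)$.

| $r$ | $\langle r,s_k\rangle$ | $\Vert r\Vert^2$ | upper bound for $\vert r\vert_*^2$ |
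|---|---|---|---|
| $r_k$, both cases | $4\alpha$ | $26\alpha^2$ | $10\alpha^2/a=25\alpha/7$ |
| $\bar r_k$, Case I | $1$ | $3/2$ | $1/(2a)=25/28$ |
| $\bar r_k$, Case II | $1$ | $1$ | $71/72$ |

All entries but the last follow directly from (8), (10), (11) and the definition of $\bar r_k$. For the last entry, write
$$s_k\approx\tfrac14(\zeta_k-\zeta_{k+1})+\tfrac1{12}(\zeta_{k-1}-\zeta_{k+2})+\tfrac1{12}(\xi_{k-2}+2\xi_{k-1}+6\xi_k+2\xi_{k+1}+\xi_{k+2}).$$
With $a=2/5$ and $\epsilon=1/2$, the right side of (11) equals $50/144+92/144=71/72$.

For small $\eta$, every row gives $0<|r|_*^2<\langle r,s_k\rangle$. Hence $\langle r,x\rangle^2/\langle r,s_k\rangle\le|x|^2$. By Lemma 4.1(i),
$$\langle x,(\nabla^2f_j+B_k(r))x\rangle\ge a\sum_l\langle\zeta_l,x\rangle^2+\|x\|^2-|x|^2=(1-\epsilon)\|x\|^2\ge\mu\|x\|^2 .$$
This proves (ii).

The eigenvalues of $B_k(r)$ are $1$ and $1-\|r\|^2/\langle r,s_k\rangle$. In Case I, the ratio $\|r\|^2/\langle r,s_k\rangle$ is $13/10+O(\eta)$ for $r_k$ and $3/2+O(\eta)$ for $\bar r_k$. In Case II, it is $13/14+O(\eta)$ for $r_k$ and exactly $1$ for $\bar r_k$. This proves (i).

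Finally, $\langle s_k,B_k(r)s_k\rangle=\|s_k\|^2-\langle r,s_k\rangle$. This equals $0$ for $\bar r_k$ and $1-4\alpha+O(\eta)$ for $r_k$, which proves (iii). $\square$

Fix such an $\eta$. Put $B_{k,j}:=B_k(r_k)$ for $j\equiv k$, and $B_{k,j}:=B_k(\bar r_k)$ otherwise. Define
$$g_{k,j}(x):=f_j(x)-f_j(x^k)+\tfrac12\langle x-x^k,B_{k,j}(x-x^k)\rangle,$$
$$e:=\sum_{j=1}^py_j,\qquad F:=\sum_{j=1}^pf_j\,y_j,\qquad G_k:=\sum_{j=1}^pg_{k,j}\,y_j .$$
Since $y_j\in K$, inequalities between the scalar coefficients give inequalities in $\preceq_K$. Also, $x^{k+1}-x^k=-\rho^ks_k\ne0$. Lemmas 4.1 and 4.2 therefore give conditions (i)–(iii) of Definition 2.1. They also show that $F$ is $K$-smooth with $250e$, and that $G_k$ is majorizing in Case II.

### 4.3. The bases

It remains to make (MM) follow the orbit. We use the observation behind the scalarization of Pascoletti and Serafini (1984): a weakly efficient point is selected by aiming the scalarization at its image.

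**Lemma 4.3.** *There is a $p$-periodic sequence of flat bases, with spread at most $2p$, for which (MM) with the surrogates $G_k$ generates $\{x^k\}$.*

*Proof.* Write $g_{k,j}(x^{k+1})=-\rho^{2k}\pi_{k,j}$. Then
$$2\pi_{k,j}=2f_j(z^k)-2\rho^2f_j(z^{k+1})-\langle s_k,B_{k,j}s_k\rangle .$$
If $k\equiv j+i$ with $1\le i\le p-1$, Lemmas 4.1(ii) and 4.2(iii) give
$$2\pi_{k,j}=\frac{100}p+S_i-\rho^2S_{i+1}=\frac{50}p+(1-\rho^2)S_{i+1}\in\Big[\frac{50}p,\frac{5250}p\Big].$$
If $k\equiv j$, they give
$$2\pi_{k,j}=\frac{100}p+S_p-\rho^2S_1-\langle s_k,B_k(r_k)s_k\rangle\in[48,53].$$
Thus $e_k:=\sum_j\pi_{k,j}y_j$ is $p$-periodic and satisfies $\frac{25}pe\preceq_Ke_k\preceq_K27e$. Take $C_k:=C_{e_k}$. Definition 2.2 holds with $C=C_{27e}$ and spread $27p/25\le2p$.

By (9), the gradient of $\langle c_k,G_k\rangle$ vanishes at $x^{k+1}$, so this point minimizes it. Put $\hat c_k:=c_k/\langle c_k,e_k\rangle\in C_k$. Since $G_k(x^{k+1})=-\rho^{2k}e_k$, every $x$ satisfies
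$$\max_{c\in C_k}\langle c,G_k(x)\rangle\ge\langle\hat c_k,G_k(x)\rangle\ge\langle\hat c_k,G_k(x^{k+1})\rangle=-\rho^{2k}=\max_{c\in C_k}\langle c,G_k(x^{k+1})\rangle .$$
Hence $x^{k+1}$ solves (MM). $\square$

*Proof of Theorem 4.1.* We keep $\ell=1$ and require $\varepsilon_0\le\eta^2/2$, so that $\nu\le h$.

Suppose first that $\eta\underline\omega/12\ge1/(\eta h)$, and put $p:=\lceil\eta\underline\omega/12\rceil$. Since $\sqrt h/8\ge\eta\sqrt{1-\mu}/12$, Lemma 2.1(ii) provides a $\sqrt h$-frame of size $p$. Moreover, $2p\le\underline\omega\le\min\{\Lambda,m\}$. The construction above therefore applies and gives (ii) and (iv).

We have $F(0)=0$ and $\frac\nu2\|x\|^2e\preceq_KF(x)$, which completes (i). Lemma 4.1(ii) gives $\bar\Delta\le(W+52)/2\le27W$, so $R\le15\|x^0\|$.

Finally, $\|x^k\|=\rho^k\|x^0\|$. In the present case $\underline\omega(1-\mu)\ge1\ge\mu$, and (7) gives
$$\ln\frac1\rho\le1-\rho^2\le\frac{100\nu}{ph}\le\frac{4800}{\eta^3}\cdot\frac\nu{\mu+\underline\omega(1-\mu)} .$$
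So (iii) holds with $\varepsilon_0:=\eta^3/4800$.

Suppose now that $\eta\underline\omega/12<1/(\eta h)$. Then $\mu+\underline\omega(1-\mu)\le1+24/\eta^3\le1/\varepsilon_0$. Take $n=1$, $x^0=1$, any $e\in\operatorname{int}K$, and
$$F(x)=\tfrac\nu2x^2e,\qquad H_k(x)=\tfrac12(x-x^k)^2e,\qquad C_k=C_e .$$
Then $R=2$ and $x^k=(1+\nu)^{-k}\ge\exp(-\nu k)$, so (i)–(iv) hold again. $\square$

**Remark 4.1.** The examples use finitely many bases, so they satisfy Assumption 3.1(ii) of Chen et al. (2024a). By Lemma 4.2(i), each $\langle c,H_k\rangle$ with $c\in C_e$ has an $\ell$-Lipschitz gradient. Hence they also meet the two-sided smoothness requirement of Mairal (2015). We have not tried to optimize $\varepsilon_0$.

## 5. Worst-case complexity for different cones

For $\nu>0$, define the *cost* of a run as $1/\ln(1/\varrho)$, where
$$\varrho:=\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}.$$
The cost is $0$ if $\varrho=0$. Up to the factor $\ln10$, it is the asymptotic number of iterations per digit. Let $T(K,\Lambda)$ be the supremum of the cost over all $(\ell,\mu,\nu)$-runs, in any dimension, with spread at most $\Lambda$.

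### 5.1. Polyhedral, Lorentz and semidefinite cones

**Corollary 5.1.** *Suppose that $\operatorname{rk}(K)=\vartheta(K)$, as for the cones of Remark 2.3. If $0<\mu<\ell$ and $0<\nu\le\varepsilon_0(\ell-\mu)$, then for all $\Lambda\in[1,\infty]$,*
$$\varepsilon_0Q\le T(K,\Lambda)\le4Q,\qquad Q:=\frac{\mu+\min\{\Lambda,\vartheta(K)\}(\ell-\mu)}\nu .$$

*Proof.* Here $\underline\omega=\omega$ and $\delta\le2(\ell-\mu)$. Apply Theorems 3.1 and 4.1. $\square$

**Remark 5.1.** Corollary 5.1 answers (Q) for these cones in the stated range. For $\ell<\mu$, the cost is bounded independently of the cone and the bases. For every $\ell>\mu$, taking $\nu=\varepsilon_0(\ell-\mu)$ gives $T(\mathbb R^m_+,m)\ge m$ for all $m$. The condition numbers of these examples are at most $250\ell/\nu$, independently of $m$.

Thus the constant $1$ in the hypothesis $\ell/\mu<1$ of Chen et al. (2024a, Theorem 3.3) cannot be increased. This remains so even if their contraction factor is replaced by any factor below one that depends only on $\ell/\mu$, $\nu/\mu$ and a bound on the condition number.

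**Remark 5.2.** The same threshold appears in Theorem 3.2. For $\ell=\mu$, that theorem gives $u_0(x^N)\le\mu d_0^2/N$ for all cones and bases. For $\ell>\mu$ and a given $N$, apply Theorem 4.1 with
$$\nu=\varepsilon_0\min\Big\{\ell-\mu,\ \frac{\mu+\underline\omega(\ell-\mu)}N\Big\}.$$
In the resulting example, $u_0(x^N)\ge\frac\nu2\|x^N\|^2$, $\|x^N\|\ge\exp(-1)\|x^0\|$ and $d_0\le R\le15\|x^0\|$. Hence
$$u_0(x^N)\ge\frac{\varepsilon_0d_0^2}{3400}\min\Big\{\ell-\mu,\ \frac{\mu+\underline\omega(\ell-\mu)}N\Big\}.$$
Taking $K=\mathbb R^N_+$ and $\Lambda=N$ shows that $u_0(x^N)/d_0^2$ does not tend to zero uniformly over cones and bases.

### 5.2. General cones

Let $T_L(K)$ be defined as $T(K,\infty)$, with the added requirement that $F$ be $K$-smooth with $Le$.

**Corollary 5.2.** *Let $0<\mu<\ell$, $0<\nu\le\varepsilon_0(\ell-\mu)$ and $L\ge250\ell$. For every ordering cone $K$,*
$$\varepsilon_0\,\frac{(\ell-\mu)^{3/2}}{\nu\,\ell^{1/2}}\ \sigma(K)\ \le\ T_L(K)\ \le\ 37\,\frac{L(L+\ell)}{\nu^2}\ \sigma(K).$$

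*Proof.* The lower bound is Theorem 4.1 with $\Lambda=\infty$. By Theorem 3.3, $\operatorname{diam}\mathcal L_k$ is halved within every $25\sigma(K)L(L+\ell)/\nu^2$ iterations. The upper bound follows because $x^k,x^*\in\mathcal L_k$ and $25/\ln2<37$. $\square$

## 6. Conclusions

The base-independent linear rate of (MM), known for $\ell<\mu$, does not extend to any ratio $\ell/\mu>1$. Linear convergence persists for strongly convex objectives, with a loss of at most the order of $\min\{\Lambda,\vartheta(K)\}$ relative to the scalar bound. For $\nu\le\varepsilon_0(\ell-\mu)$, Theorem 3.1 is sharp up to an absolute factor for polyhedral, Lorentz and semidefinite cones and their products. Keeping the spread of the bases bounded by a constant restores the scalar order for every cone.

Three questions remain open:

- Our lower bounds do not cover $0\le\ell-\mu<\nu/\varepsilon_0$.
- For $\mu<\ell<2\mu$, our cone-dependent examples do not majorize globally. The threshold for majorizing surrogates is therefore located only within $1\le\ell/\mu\le2$.
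- For general cones, the joint dependence on the cone and the conditioning is not determined.
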